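# Learning finitely correlated states: optimal stability of the spectral reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finitely correlated state of dimension $m$ can be reconstructed by linear algebra from a short marginal. Fanizza, Galke, Lumbreras, Rouzé and Winter proved that local Hilbert–Schmidt error $\epsilon\eta^3/(20tm\sqrt d)$ gives trace distance $\epsilon$ on $t$ sites of dimension $d$, if all nonzero singular values of a correlation matrix are at least $\eta$. We show that error $\epsilon\eta^2/(10t\sqrt d)$ suffices, whatever $m$ is, and that no estimator can improve this by more than a constant factor. We then determine the exact cost in $t$ of singular values that violate the hypothesis. If $p$ of them may be arbitrarily small, the necessary and sufficient precision is of order $\epsilon/t^{2p+1}$. The spectral reconstruction attains it with a new rule for the truncation rank, at a cost polynomial in $m$ for fixed $p$. For $p\le m-2$, the optimal number of copies of a fixed-size marginal is of order $t^{4p+2}/\epsilon^2$.

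## 1 Introduction

Tomography of a generic state of $t$ spins needs exponentially many copies. Finitely correlated states (FCSs) [2] are translation-invariant states whose marginals are all generated by one matrix product tensor. That tensor is determined by a short marginal, so one can measure a few sites and extrapolate to any length. The cost depends on how much the extrapolation amplifies the measurement error.

Fanizza et al. [1] bounded this amplification in trace norm. Their bound is linear in $t$ and in the dimension $m$ of the state, and cubic in the inverse of a lower bound $\eta$ on the nonzero singular values of a correlation matrix. It becomes void as soon as one singular value approaches zero.

This paper contains three results.

- **A sharp bound under the hypothesis of [1].** For the same algorithm, we remove the factor $m$ and replace $\eta^3$ by $\eta^2$. This saves a factor $m^2/\eta^2$ in the number of copies.
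- **The exact exponent when the hypothesis fails.** With $p$ uncontrolled singular values, the amplification is $t^{2p+1}$. The exponent does not depend on $m$. The case $p=0$ is the setting of [1], and $p=m-1$ covers every FCS of dimension at most $m$.
- **Matching lower bounds.** They hold for all estimators, and already for classical states.

### 1.1 Background and related work

Spectral learning of hidden Markov models was analysed by Hsu, Kakade and Zhang [3]. Their idea of comparing the estimate with an exact realization in a data-dependent basis is used in [1] and in our Lemma A.3. Reconstruction of matrix product operators from marginals is due to Baumgratz et al. [4], and its stability across one cut was studied in [5]. The tomography guarantees of [6, 7] are in Frobenius norm, and those of [8] concern Gibbs states. For general FCSs in trace norm, [1] is the best published result we know of.

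Our second result is related to the growth of matrix products. Epperlein and Wirth [9, Conjecture 3, L3] conjectured a uniform bound $C_r(Lt)^{r-1}$ for products of $t$ matrices from an $r\times r$ family of norm $L$ and joint spectral radius one. A uniform product bound has since been proved by Colbrook and Stepaniants [10, Theorem 2.1]. Step 1 of Proposition C.1 is a trace-norm variant with a refined exponent. We claim no novelty for the matrix case or for diagonal rescaling along a flag, which appears in [9].

The rest of that proposition is in the spirit of Turán's inequalities for exponential sums [11]. The merging intervals of Appendix C.2 resemble the proof of Cartan's covering lemma. The second lower bound uses the standard moment-matching construction for mixtures; see [12, 13].

## 2 Results

### 2.1 Models for finitely correlated states

Each site has dimension $d\ge2$. Let $\mathcal H_n$ be the real space of Hermitian operators on $n$ sites, with $\mathcal H_0=\mathbb R$. A *tensor of length $n$* is a matrix with entries in $\mathcal H_n$. Tensors multiply as matrices, with entries multiplied by $\otimes$. For $X\in\mathcal H_n$, let $M[X]$ be the real matrix $(\operatorname{Tr}[XM_{ij}])_{ij}$.

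A translation-invariant state $\omega$ is an FCS if its $n$-site density matrices satisfy
$$\omega_n=\rho A^ne,\qquad \rho A[\mathbb 1]=\rho,\qquad A[\mathbb 1]e=e,$$
for an $r\times r$ tensor $A$ of length one, a real row $\rho$ and a real column $e$. The least such $r$ is the *dimension* of $\omega$. Complex realizations give the same dimension, since correlations are real in Hermitian bases.

Fix a window length $\ell\ge0$ and an orthonormal basis $\{X_i\}$ of $\mathcal H_\ell$. Define a tensor of length $n$ by tracing out the $2\ell$ outer sites:
$$\Omega^{(n)}_{ij}=\operatorname{Tr}_{\rm outer}\big[\omega_{2\ell+n}(X_i\otimes\mathbb 1\otimes X_j)\big].$$
The *correlation matrix* is $\Omega=\Omega^{(0)}$, written $\Omega_\ell$ when the window matters. Let $w$ be the coordinate vector of $\omega_\ell$. Thus $w,\Omega,\Omega^{(1)}$ list the coefficients of $\omega_\ell,\omega_{2\ell},\omega_{2\ell+1}$. Singular values are ordered decreasingly.

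**Definition 2.1.** For $0\le p<m$, $s\ge0$ and $0<\eta\le1$, the class $\mathcal S_p(m,s,\eta)$ consists of the FCSs of dimension at most $m$ with $\sigma_{m-p}(\Omega_s)\ge\eta$.

The states treated in [1] are those in $\mathcal S_0(r,s,\eta)$ for some $r\le m$. At the other extreme, $\Omega_0=1$, so $\mathcal S_{m-1}(m,0,1)$ contains every FCS of dimension at most $m$.

### 2.2 Learning algorithm

The input consists of Hermitian estimates of $\omega_\ell,\omega_{2\ell},\omega_{2\ell+1}$. We call them *$\delta$-accurate* if each has Hilbert–Schmidt error at most $\delta$.

1. Form $\hat w,\hat\Omega,\hat\Omega^{(1)}$ from the estimates, and compute the singular values $\hat\sigma_i$ of $\hat\Omega$.
2. Choose a rank $k$. Let $\hat U\hat\Sigma\hat V^\top$ be the singular value decomposition of $\hat\Omega$ truncated to rank $k$.
3. Output $\hat\rho=\hat w^\top\hat V\hat\Sigma^{-1}$, $\hat A=\hat U^\top\hat\Omega^{(1)}\hat V\hat\Sigma^{-1}$ and $\hat e=\hat U^\top\hat w$. The estimate is $\hat\omega_t=\hat\rho\hat A^t\hat e$.

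This takes $d^{O(\ell+1)}$ arithmetic operations. The algorithm of [1] uses the *threshold rule*, where $k$ is the number of $\hat\sigma_i\ge\eta/2$. For $p>0$ we introduce the *determinant rule*. Given $\delta$ and a parameter $T$, choose $k\in\{m-p,\dots,m\}$ to maximize
$$\prod_{i=m-p+1}^{k}\frac{\hat\sigma_i+\delta}{\delta\,T^{2(m-i)+1}},\tag{1}$$
where the empty product is one.

### 2.3 Main theorems

Throughout, $t\ge1$ and $0<\epsilon\le1$.

**Theorem 2.2.** Let $\omega\in\mathcal S_0(m,s,\eta)$ and $\ell=s$. If the estimates are $\delta$-accurate with
$$\delta\le\frac{\epsilon\,\eta^2}{10\,t\sqrt d},$$
then the threshold rule gives $\frac12\|\hat\omega_t-\omega_t\|_1\le\epsilon$.

This also improves the refined theorem of [1] for states with a quantum memory, where $m$ is replaced by the dimension of that memory.

**Theorem 2.3.** For each $p\ge0$ there is a constant $c_p$ with the following property. Let $\omega\in\mathcal S_p(m,s,\eta)$, $\ell=s+p$ and $K\ge(2md^{s+1}/\eta)^{c_p}$. If the estimates are $\delta$-accurate with
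$$\delta=\frac{\epsilon}{(Kt)^{2p+1}},$$
then the determinant rule with $T=Kt$ gives $\frac12\|\hat\omega_t-\omega_t\|_1\le\epsilon$.

By *learning* $\omega_t$ we mean producing an estimate within trace distance $\epsilon$ with probability at least $2/3$.

**Corollary 2.4.** With nonadaptive single-site measurements, $\omega_t$ can be learned from
$$O\!\left((d^2+d-1)^{2s+1}\frac{d\,t^2}{\epsilon^2\eta^4}\right)\quad\text{and}\quad O\!\left((d^2+d-1)^{2s+2p+1}\frac{(Kt)^{4p+2}}{\epsilon^2}\right)$$
copies of $\omega_{2\ell+1}$ in the settings of Theorems 2.2 and 2.3, respectively.

**Theorem 2.5.**

(a) Let $d\ge11$, $\eta\le1/40$, $\epsilon\le1/10$ and $t\ge9$. There are $\omega,\omega'\in\mathcal S_0(9,1,\eta)$ with $\omega_2=\omega'_2$ and
$$\|\omega_3-\omega_3'\|_2\le C\frac{\epsilon\eta^2}{t\sqrt d},\qquad\tfrac12\|\omega_t-\omega_t'\|_1>2\epsilon .$$
Learning this class requires at least $c\,t^2/(\epsilon^2\eta^4)$ copies of the three-site marginal. Here $C,c>0$ are absolute constants.

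(b) Let $d\ge2$, $0\le p<m$ and $s=m-p-1$. There are $\eta,\epsilon_0>0$, depending only on $d,m,p$, such that for $\epsilon\le\epsilon_0$ and $t\ge2p+1$ some $\omega,\omega'\in\mathcal S_p(m,s,\eta)$ satisfy
$$\|\omega_n-\omega_n'\|_1\le6\epsilon\,(8n/t)^{2p+1}\ \text{ for all }n,\qquad\tfrac12\|\omega_t-\omega_t'\|_1>2\epsilon .$$
If $p\le m-2$, learning this class requires at least $c\,t^{4p+2}/\epsilon^2$ copies of the $n$-site marginal, where $c=c(d,m,p,n)>0$.

The bounds on copies allow arbitrary collective measurements. In each pair, the exact marginals of one state are accurate estimates for both states, and no output is $\epsilon$-close to both. Hence Theorem 2.2 is optimal in $t,d,\eta,\epsilon$ simultaneously, and Theorem 2.3 is optimal in $t,\epsilon$ for every $p$ and $m$.

## 3 Mathematical tools and overview of proofs

**Error propagation without a dimension factor.** We write $\hat\omega_t$ as the exact product with errors inserted, and expand it completely. Between two insertions stands a tensor $\Omega^{(n)}$, which is a reshaped density matrix. Each term is therefore obtained from a tensor product of states by applying small linear maps to disjoint sets of sites. The completely bounded norms of these maps are controlled by their Choi matrices, and $m$ never appears. This proves Theorem 2.2.

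**Extrapolation.** If $m-p$ singular values are large, a block of that size in $A^n$ stays bounded for all $n$. That block counts as a single direction in the growth of $A^n$, so growth is at most of order $n^p$ on every scale. An error at one site is amplified by $t^p$ on each side, and there are $t$ sites. This accounts for $t^{2p+1}$.

**Choosing the rank.** The main difficulty is that a truncated tensor need not generate a state, and its powers may grow exponentially. We surround the logarithms of the singular values by intervals that grow with $\log t$ and merge when they touch. We prove that truncation between two intervals is stable. The uncontrolled singular values contribute total length $p\log T$, and rule (1) finds a cut between intervals. What is lost by discarding a singular value is then offset by the slower growth of the remaining tensor.

## 4 Conclusions

Under the hypothesis of [1], the optimal amplification is of order $t\sqrt d/\eta^2$. Each singular value exempted from the hypothesis raises the exponent of $t$ by exactly two.

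Some questions remain. We have not optimized $c_p$, which grows quickly in our proof. For $p=m-1\ge1$ the precision exponent $2m-1$ is exact, but the exponent of the number of copies is only located between $4m-6$ and $4m-2$. The lower bounds on copies concern marginals of fixed size. As in [1], the output need not be positive.

# Appendix

Appendix A collects preliminaries, and Appendix B proves Theorem 2.2. Appendix C develops the growth estimates used in Appendix D to prove Theorem 2.3. Appendix E proves Corollary 2.4 and Theorem 2.5.

## A Preliminaries

### A.1 Notation and norms

We use three classical facts.

- *Weyl:* $|\sigma_i(M)-\sigma_i(M')|\le\|M-M'\|_{\rm op}$.
- *John:* every norm on $\mathbb R^r$ is within a factor $\sqrt r$ of a Euclidean norm.
- *Auerbach:* every finite-dimensional normed space has a basis of unit vectors whose dual functionals have norm one.

Write $|v|$ for the Euclidean norm. For a tensor $M$ put
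$$\|M\|=\max_{\|X\|_\infty\le1}\|M[X]\|_{\rm op}=\max_{|u|=|v|=1}\|u^\top Mv\|_1,\qquad\|M\|_2^2=\sum_{ij}\|M_{ij}\|_2^2 .$$
For an $r\times r$ tensor, $\max\|M_{ij}\|_1\le\|M\|\le r\max\|M_{ij}\|_1$. For length at most one, $\|M\|\le\sqrt d\,\|M\|_2$. Also $M[X]N[Y]=(MN)[X\otimes Y]$, and $\|MN\|\le\|M\|\|N\|$ if one factor is a real matrix. In general, with inner dimension $r$,
$$\|MN\|\le r\max_{\|Y\|_\infty\le1}\|M\,N[Y]\|\le r\|M\|\|N\|.\tag{2}$$
To see this, take an Auerbach basis $z_i$ of the span of the entries of $Nv$, in the trace norm. Extend its dual functionals to $\operatorname{Tr}[Y_i\,\cdot\,]$ with $\|Y_i\|_\infty=1$. Then $u^\top MNv=\sum_i(u^\top M\,N[Y_i]v)\otimes z_i$, with at most $r$ terms.

We set $\varrho(A)=\limsup_n\|A^n\|^{1/n}$. It is invariant under a change of basis.

**Lemma A.1 (insertions).** Let $A$ be an $r\times r$ tensor of length one, let $P,Q,W$ be real matrices with $W$ of size $r\times r$, and let $\theta\ge1$. Suppose that for $n\le t$,
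$$\|WA^nW\|\le\alpha\theta^n,\qquad\|PA^nW\|,\ \|WA^nQ\|\le\beta\theta^n .$$
Let $M$ be a product of $N$ factors, $t$ of the form $A+WEW$ and the others of the form $I+WEW$. Each factor has its own $E$, with $\|E\|\le\gamma$. If $2Nr^2\alpha\gamma\le1$, then
$$\|PMQ-PA^tQ\|\le2Nr^2\gamma\beta^2\theta^t,\qquad\|WMW\|\le2\alpha\theta^t .$$

*Proof.* A term of the expansion with $j\ge1$ insertions has the form $(PA^{n_0}W)E(WA^{n_1}W)\cdots E(WA^{n_j}Q)$. By (2), its norm is at most $\beta^2\alpha^{j-1}(r^2\gamma)^j\theta^t$. There are $\binom Nj$ such terms. Sum over $j$ and use $\mathrm e^x-1\le2x$ on $[0,1]$. The second bound follows from the case $P=Q=W$, $\beta=\alpha$. ∎

### A.2 Balanced realizations

Let $O=O_\ell$ send $v$ to the coordinate vector of $\rho A^\ell v$. Let $R=R_\ell$ be such that $v^\top R$ is the coordinate row of $v^\top A^\ell e$. Let $\iota$ be the coordinate vector of the identity, so that $|\iota|=d^{\ell/2}$. Then
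$$\Omega^{(n)}=OA^nR,\qquad w=Oe=(\rho R)^\top,\qquad\rho=\iota^\top O,\qquad e=R\iota .\tag{3}$$
Since $\|X\|_\infty\le\|X\|_2$, we have $\|\Omega^{(n)}\|\le1$ and $\|O_\ell A^nv\|\le\|\rho A^{\ell+n}v\|_1$. Also $\sum_i\sigma_i(\Omega)^2=\operatorname{Tr}\omega_{2\ell}^2\le1$. Tracing out the first site shows that $\|\rho A^nv\|_1$ is nondecreasing in $n$.

**Lemma A.2.** Let $\omega\in\mathcal S_p(m,s,\eta)$ have dimension $r$, and let $\ell=s+p$. Then $\Omega_\ell$ has rank $r$, and $\sigma_{m-p}(\Omega_\ell)\ge\eta d^{-p}$. If $\Omega_\ell=U\Sigma V^\top$ is its reduced singular value decomposition, then some minimal realization has
$$O=U\Sigma^{1/2},\qquad R=\Sigma^{1/2}V^\top,\qquad\|\Sigma^{1/2}A^n\Sigma^{1/2}\|\le1\ \text{ for all }n.$$
We call it *balanced*. In particular $\varrho(A)\le1$.

*Proof.* Take a minimal realization. The spaces $\mathcal K_n=\ker O_n$ decrease, and $\mathcal K_{n+1}=\{v:A[X]v\in\mathcal K_n\text{ for all }X\}$. So they decrease strictly until they become constant. The limit is an invariant subspace annihilated by $\rho$, and it is zero by minimality. Since $\dim\mathcal K_s\le r-(m-p)\le p$, the map $O_\ell$ is injective. Symmetrically, $R_\ell$ is surjective.

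Thus $\Omega_\ell=OR$ is a rank factorization, and a change of basis gives the stated $O$ and $R$. The norm bound follows from $\|\Omega^{(n)}\|\le1$. Finally, $\Omega_s$ is obtained by composing $\Omega_\ell$ on each side with the map that tensors with the identity on $p$ sites. That map has norm $d^{p/2}$. ∎

### A.3 Empirical realizations

**Lemma A.3.** Let $U,V$ have $k$ orthonormal columns, and let $\Sigma$ be positive diagonal with least entry $\sigma$. Put $O=U\Sigma^{1/2}$, $R=\Sigma^{1/2}V^\top$ and $Z=\Sigma^{-1/2}$. Let $(\rho,A,e)$ be any triple of size $k$, not necessarily describing a state. Suppose that $\hat\Omega,\hat\Omega^{(1)},\hat w,\hat w^\top$ are within $\delta\le\sigma/4$ of $OR,OAR,Oe,\rho R$ in $\|\cdot\|_2$. Then the rank-$k$ output is
$$\hat\omega_t=(\rho+E_LZ)\,J\,\big[(A+ZE_1Z)J\big]^t\,(e+ZE_R),\qquad J=I+ZE_0Z,\tag{4}$$
where each of $E_L,E_R,E_0,E_1$ has $\|\cdot\|_2\le2\delta$.

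*Proof.* By Weyl's inequality, $\hat\sigma_k>0$ and
$$\sigma\|(I-\hat U\hat U^\top)U\|\le\|(I-\hat U\hat U^\top)OR\|\le\hat\sigma_{k+1}+\delta\le2\delta\le\sigma/2 .$$
The same holds for $V$. Hence $P=(\hat U^\top U)^{-1}\hat U^\top$ and $Q=\hat V(V^\top\hat V)^{-1}$ exist and have norm at most $2/\sqrt3$. They satisfy $PU=V^\top Q=I$.

Put $F=P(\hat\Omega-OR)Q$, so that $\|F\|_2\le4\delta/3$ and $P\hat\Omega Q=\Sigma+F$. Then
$$G:=\hat V\hat\Sigma^{-1}\hat U^\top=Q(P\hat\Omega Q)^{-1}P=QZ(I+ZFZ)^{-1}ZP .$$
We have $(I+ZFZ)^{-1}=I+ZE_0Z$ with $E_0=-F(I+\Sigma^{-1}F)^{-1}$. Since $\|\Sigma^{-1}F\|\le1/3$, this gives $\|E_0\|_2\le2\delta$. Substituting into $\hat\omega_t=\hat w^\top G(\hat\Omega^{(1)}G)^t\hat w$ yields (4), with
$$E_1=P(\hat\Omega^{(1)}-OAR)Q,\qquad E_L=(\hat w^\top-\rho R)Q,\qquad E_R=P(\hat w-Oe).\qquad∎$$

## B State reconstruction when all singular values are controlled

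**Lemma B.1.** Let $\{Y_i\}$ be an orthonormal Hermitian operator basis of some system, and let $H_i$ be Hermitian operators on $\mathbb C^D$. Define $\Phi(\xi)=\sum_i\operatorname{Tr}[\xi Y_i]H_i$. For every Hermitian $\xi$ on that system and an auxiliary one,
$$\|(\Phi\otimes\mathrm{id})\xi\|_1\le\Big(D\sum_i\|H_i\|_2^2\Big)^{1/2}\|\xi\|_1 .$$

*Proof.* The Choi matrix $\Gamma=\sum_iY_i^\top\otimes H_i$ is Hermitian. Its positive and negative parts give completely positive maps with $\Phi=\Phi_+-\Phi_-$. Splitting $\xi$ in the same way,
$$\|(\Phi\otimes\mathrm{id})\xi\|_1\le\operatorname{Tr}\big[((\Phi_++\Phi_-)\otimes\mathrm{id})|\xi|\big]\le\big\|\operatorname{Tr}_{\rm out}|\Gamma|\big\|_\infty\|\xi\|_1 .$$
Finally, $\|\operatorname{Tr}_{\rm out}|\Gamma|\|_\infty\le\|\operatorname{Tr}_{\rm out}|\Gamma|\|_2\le\sqrt D\,\|\Gamma\|_2$. ∎

*Proof of Theorem 2.2.* Since $\delta\le\eta/10$, the threshold rule selects $k=m$, and Lemma A.3 applies to the balanced realization. From $Z=\Sigma^{-1}U^\top O=RV\Sigma^{-1}$ we get
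$$ZE_iZ=R\tilde E_iO\ \ (i=0,1),\qquad E_LZ=\tilde E_LO,\qquad ZE_R=R\tilde E_R,$$
with $\|\tilde E_0\|_2,\|\tilde E_1\|_2\le2\delta/\eta^2$ and $|\tilde E_L|,|\tilde E_R|\le2\delta/\eta$.

Expand the $2t+3$ factors of (4). The term without errors is $\omega_t$. By (3), every term has the form
$$x^\top\Omega^{(n_0)}\tilde E_{i_1}\Omega^{(n_1)}\cdots\tilde E_{i_j}\Omega^{(n_j)}y,\qquad x\in\{\iota,\tilde E_L^\top\},\quad y\in\{\iota,\tilde E_R\}.$$
This is the image of the density matrix $\omega_{n_0+2s}\otimes\cdots\otimes\omega_{n_j+2s}$ under the following maps, which act on disjoint sets of sites.

- An interior error $\tilde E$ acts on the last $s$ sites of one factor and the first $s$ sites of the next, by $\xi\mapsto\sum_{ab}\operatorname{Tr}[\xi(X_a\otimes X_b)]\tilde E_{ab}$. Its output dimension is $1$ or $d$.
- A boundary error acts as a linear functional on the outermost $s$ sites.
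- A boundary vector $\iota$ acts as a partial trace.

By Lemma B.1, each error multiplies the trace norm by at most $\gamma=2\sqrt d\,\delta/\eta^2\le\epsilon/(5t)$. Partial traces do not increase it. Therefore
$$\|\hat\omega_t-\omega_t\|_1\le(1+\gamma)^{2t+3}-1\le\mathrm e^\epsilon-1\le2\epsilon .\qquad∎$$

## C Growth of tensor powers

In this appendix $A$ is an $r\times r$ tensor of length one, $0\le q\le r$, and
$$\nu=r-\max(q,1).$$
Conditions on the first $q$ indices are void when $q=0$. No constant depends on the site dimension.

### C.1 An extrapolation inequality

**Proposition C.1.** Let $\varrho(A)\le1$ and $F_n=PA^nQ$, with $P,Q$ real. Let $P_0$ be the first $q$ rows of $P$, and $Q_0$ the first $q$ columns of $Q$. Suppose that $a\ge1$, $b\ge\nu+1$, and
$$P_0Q_0=I,\qquad\|P_0A^nQ_0\|\le a\ \text{ for all }n,\qquad\|F_n\|\le a\ \text{ for }n<b .$$
Then $\|F_n\|\le C(1+n/b)^\nu$ for all $n$, where $C=(2ra)^c$ and $c$ depends only on $\nu$.

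*Proof.* Below, $C$ and $C_0$ denote constants of this form. Replacing $A$ by $\lambda A$ and letting $\lambda\uparrow1$, we may assume $\varrho(A)<1$.

**Step 1.** *If $L\ge1$ and $\|F_n\|\le aL^n$ for all $n$, then $\|F_t\|\le C(Lt)^\nu$ for $t\ge1$.*

Choose $\zeta>0$ with $\zeta\|A^nQ\|\le1$ for all $n$. Define two norms on $\mathbb R^r$:
$$N(v)=\sup_nL^{-n}\|PA^nv\|+\zeta\sup_n\|A^nv\|,\qquad N'(v)=\sup_n\|P_0A^nv\|+\zeta\sup_n\|A^nv\| .$$
For $\|X\|_\infty\le1$ they satisfy $N(A[X]v)\le LN(v)$ and $N'(A^n[X]v)\le N'(v)$. Moreover $|Pv|\le N(v)$ and $N(Qz)\le2a|z|$.

Write $v=Q_0z+v'$, with $z=P_0v$ and $v'\in\ker P_0$. Then
$$|z|\le N(v),\qquad N(v')\le3aN(v),\qquad N(v)\le2a|z|+N(v'),$$
and the same inequalities hold for $N'$. Apply John's theorem to both norms on $\ker P_0$, and diagonalize the two quadratic forms simultaneously. Together with the columns of $Q_0$, this gives a basis in which $N(v)$ is equivalent to $|v|$ and $N'(v)$ to $|Sv|$, up to factors $O(a\sqrt r)$.

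Here $S$ is positive diagonal with $q$ entries equal to one, so it has at most $\nu+1$ distinct entries. Reorder them as $s_1\ge\dots\ge s_r$. In this basis,
$$\|P\|,\|Q\|\le C_0,\qquad\|A\|\le C_0L,\qquad\|SA^nS^{-1}\|\le C_0\ \text{ for all }n.$$

Put $M=4r^4C_0^2Lt$. Define a positive diagonal $S'$ by $s'_i/s'_{i+1}=\min(s_i/s_{i+1},M)$. Divide the indices into consecutive blocks by cutting wherever $s_i/s_{i+1}>M$, and let $B$ be the block upper triangular part of $A$. Below the block diagonal, both $s_i/s_j$ and $s_i'/s_j'$ are at most $1/M$. Hence
$$\|S(A-B)S^{-1}\|,\ \|S'(A-B)S'^{-1}\|\le rC_0L/M .$$
Lemma A.1 with $W=I$ gives $\|SB^nS^{-1}\|\le2C_0$ for $n\le t$.

The powers $B^n$ are block upper triangular, and $s_i'/s_j'\le s_i/s_j$ in all such positions. Comparing entries gives $\|S'B^nS'^{-1}\|\le2rC_0$ for $n\le t$. A second use of Lemma A.1 gives $\|S'A^tS'^{-1}\|\le4rC_0$. Since $s_1'/s_r'\le M^\nu$, the claim follows.

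**Step 2.** *The case $b=\nu+1$.* Take the least $L\ge1$ allowed in Step 1. Since $F_n\to0$, either $L=1$ or $\|F_n\|=aL^n$ for some $n\ge\nu+1$. In the latter case, Step 1 gives
$$L^{n-\nu}\le Cn^\nu\le C(\nu+1)^{\nu(n-\nu)} .$$
So $L\le C(\nu+1)^\nu$, and Step 1 gives the assertion.

**Step 3.** *General $b$.* Put $h=\lfloor b/(\nu+1)\rfloor\ge b/(2\nu+2)$, and write $n=kh+j$ with $0\le j<h$. Regard $A^h$ as a tensor of length one on blocked sites. For $\|Y\|_\infty\le1$, apply Step 2 to $A^h$, $P$ and the concatenated matrix $(Q_0,\ A^j[Y]Q)$, with $2a$ in place of $a$. Its hypothesis holds because $ih+j<b$ for $i\le\nu$. We obtain $\|PA^{kh}A^j[Y]Q\|\le C(1+k)^\nu$, and (2) finishes the proof. ∎

### C.2 Stable truncations

Let $\Pi$ project onto the first $q$ coordinates. For $a\ge1$, call $A$ *$a$-stable* if $\varrho(A)\le1$ and $\|\Pi A^n\Pi\|\le a$ for all $n$.

Let $y_1\le\dots\le y_r$ be real numbers, with $y_i=0$ for $i\le q$. We let intervals evolve in a time $u\ge0$ as follows.

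- Initially each index $i>q$ carries the interval $\{y_i\}$. If $q\ge1$, the first $q$ indices together carry the half-line $(-\infty,0]$.
- The *mass* of an interval is the number of indices $i>q$ belonging to it.
- A bounded interval of mass $n$ extends at speed $n/2$ at both ends. The half-line, when it has mass $n$, extends at speed $n+\frac12$.
- Neighbours that touch are replaced by their union, one pair at a time.

Growth and merging preserve the following description. At time $u$, a bounded interval of mass $n$ has length $nu$ and is centred at the mean of its points $y_i$. The half-line of mass $n$ ends at $(n+\frac12)u$.

For $T=\mathrm e^u$ and $i>q$, let $h_i\ge u/2$ be the distance from $y_i$ to the nearest endpoint of its interval, after all mergers at time $u$. Let $W_T$ be diagonal, with entries $1$ for $i\le q$ and $\sqrt T\,\mathrm e^{-h_i}$ for $i>q$. Then $0<W_T\le I$. If $y_*$ is interior to no interval, then
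$$\mathrm e^{-|y_i-y_*|}\le T^{-1/2}(W_T)_{ii}\quad\text{for all }i.\tag{5}$$

Call $k$, with $\max(q,1)\le k<r$, a *cut at $T$* if the following holds. When the groups $\{1,\dots,k\}$ and $\{k+1,\dots,r\}$ evolve separately until time $\log T$, their intervals lie in $(-\infty,y_*]$ and $[y_*,\infty)$ respectively, for some $y_*$. The second group evolves with $q=0$.

**Proposition C.2.** Let $A$ be $a$-stable, with $\|A_{ij}\|_1\le L\,\mathrm e^{-|y_i-y_j|}$ and $L\ge1$. There is $C=(2raL)^c$, with $c$ depending only on $\nu$, such that the following hold for all $T\ge1$.

(i) $\|W_TA^nW_T\|\le C(1+n/T)^\nu$ for all $n$.

(ii) Let $k$ be a cut at $T$. Let $D=D_1\oplus D_2$ be the corresponding block diagonal part of $A$, and let $W$ be the direct sum of the weights $W_T$ of the two groups. Then $D/\theta$ is $2a$-stable for some $\theta\in[1,\mathrm e^{C/T}]$, and
$$\|WD^nW\|\le C\theta^n\ \text{ for }n\le T,\qquad\|WA^nW\|\le C(1+n/T)^\nu\ \text{ for all }n.$$

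*Proof.* We use induction on $\nu$. If $\nu=0$, there is no cut and $W_T=I$. Either $\Pi=I$ and $\|A^n\|\le a$, or $r=1$ and $\|A^n\|=\varrho(A)^n\le1$. Now let $\nu\ge1$. All constants below have the stated form.

**Proof of (ii).** By (5) for each group, $A=D+T^{-1}WEW$ with $\|E\|\le rL$. Let $\theta\ge1$ be the least number for which $D/\theta$ is $2a$-stable. It exists and is at most $r^2L$, because $\|D^n\|\le(r^2L)^n$. Both groups have a smaller value of $\nu$. Part (i), applied to the blocks of $D/\theta$, gives
$$\|WD^nW\|\le C_0\theta^n\qquad(n\le T).$$

Let $H\ge2r^3LC_0$ be a constant to be fixed. Put $b=\min(T/H,\,1/\log\theta)$, with $1/0=\infty$, and $b_+=\max(b,1)$. Lemma A.1 gives $\|WA^nW\|\le2\mathrm eC_0$ for $n\le b$. Also $\|WA^nW\|\le(r^2L)^\nu$ for $n\le\nu$. Proposition C.1, with $P=Q=W$ and horizon $\max(b,\nu+1)$, yields
$$\|WA^nW\|\le C_1(1+n/b_+)^\nu\quad\text{for all }n,\tag{6}$$
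where $C_1$ does not depend on $H$.

It suffices to prove $b_+\ge T/H$. Then (6) is the required bound on $A$. Moreover, either $\log\theta\le H/T$, or $T\le H$ and $\log\theta\le r^2LH/T$.

Suppose instead that $b_+<T/H$. Then $\theta=\mathrm e^{1/b}\ge\mathrm e^{1/b_+}>1$. By (6),
$$z_n:=\theta^{-n/2}\|WA^nW\|\le C_2\,\mathrm e^{-n/(4b_+)},\qquad\sum_nz_n\le5C_2b_+\le5C_2T/H,$$
with $C_2\ge1$ independent of $H$. Fix $H=\max(2r^3LC_0,\,10r^3LC_2^2)$, and put $z_n'=\theta^{-n/2}\|WD^nW\|$. The identity $A^n-D^n=\sum_{j<n}A^j(A-D)D^{n-1-j}$ and (2) give
$$\theta^{-n/2}\|W(A^n-D^n)W\|\le\frac{r^3L}{T}\sum_{j<n}z_jz'_{n-1-j}\le\frac1{2C_2}\max_{j<n}z_j' .$$
By induction on $n$, we have $z'_n\le2C_2$, and the left side is at most one.

Since $W$ is invertible, $\varrho(D)\le\sqrt\theta$. Since $\Pi W=\Pi$, also $\|\Pi D^n\Pi\|\le a+\theta^{n/2}\le2a\theta^{n/2}$. So $D/\sqrt\theta$ is $2a$-stable, contradicting the minimality of $\theta$.

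**Proof of (i).** Let the last merger occur at time $\log T_0$. For $T\le T_0$, the two groups it joins define a cut at $T$. Merging can only increase the $h_i$, so $W_T\le W$, and (ii) gives (i).

For $T>T_0$, put $\zeta=(T_0/T)^\nu$. Only one interval remains, so
$$W_T=\sqrt\zeta\,W_{T_0}\ \ (q=0),\qquad W_T=\Pi+\zeta(I-\Pi)W_{T_0}\ \ (q\ge1).$$
In both cases,
$$\|W_TA^nW_T\|\le a+3\zeta\|W_{T_0}A^nW_{T_0}\|\le a+3C\Big(\frac{T_0+n}{T}\Big)^{\nu},$$
which proves (i). ∎

## D State reconstruction with uncontrolled singular values

Let $\omega\in\mathcal S_p(m,s,\eta)$ have dimension $r$. Put $q=m-p\ge1$ and $\ell=s+p$, so that $0\le\nu=r-q\le p$. We use the balanced realization of Lemma A.2, with singular values $\sigma_i$. By that lemma, $A$ is $a$-stable with $a=d^p/\eta$.

In this appendix, $C$ and $L$ denote constants at most $(2md^{s+1}/\eta)^c$, with $c$ depending only on $p$. They do not depend on $K,t,\epsilon$. We will require $K$ to exceed finitely many such constants, and this defines $c_p$.

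**Lemma D.1.** $\|A_{ij}\|_1\le C\min(\sigma_i/\sigma_j,\ \sigma_j/\sigma_i)^{1/2}$.

*Proof.* Let $U_0\Sigma_0V_0^\top$ be the rank-$q$ truncated singular value decomposition of $\Omega_s$. Put $P_0=\Sigma_0^{-1/2}U_0^\top O_s$ and $Q_0=R_sV_0\Sigma_0^{-1/2}$. Then $P_0Q_0=I$, and $\|P_0A^nQ_0\|\le1/\eta$ for all $n$.

Suppose $\|\rho A^\ell v\|_1\le1$. Then $\|O_sA^nv\|\le1$ for $n\le p$. Apply Proposition C.1 with $P=\binom{P_0}{O_s}$ and $Q=(Q_0,v)$, with bound $3/\eta$ and horizon $p+1$. It gives $\|O_sA^{p+1}v\|\le C$.

Expanding the first $s$ sites in their basis costs a factor at most $d^{5s/2}$, so $\|\rho A^{\ell+1}v\|_1\le C$. By homogeneity, for every $v$,
$$\|OAv\|\le\|\rho A^{\ell+1}v\|_1\le C\|\rho A^\ell v\|_1\le Cd^{\ell/2}|Ov| .$$
Taking $v$ to be the $j$th basis vector gives $\sqrt{\sigma_i}\,\|A_{ij}\|_1\le C\sqrt{\sigma_j}$. Reflecting the chain gives the other inequality. ∎

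*Proof of Theorem 2.3.* Let $k$ be the selected rank, and put
$$j=k-q,\qquad\tau=\delta T^{2(m-k)},\qquad u=\log T,\qquad y_*=-\tfrac12\log\tau .$$
We may assume $K\ge8$, so $T\ge8$ and $\delta\le1/8$. Factors of (1) with $i>r$ are at most $2/T<1$, so $k\le r$.

**Step 1: the rule selects a cut.** Define $\bar\sigma_i=1$ for $i\le q$, and $\bar\sigma_i=\hat\sigma_i+\delta$ for $q<i\le r$. This sequence is nonincreasing, because $\sigma_2\le1/\sqrt2$. By Weyl's inequality and Lemma A.2,
$$\max(\sigma_i,\delta)\le\bar\sigma_i\le C\max(\sigma_i,\delta).$$
Put $y_i=-\frac12\log\bar\sigma_i$. Replacing two numbers by their maxima with $\delta$ moves their ratio towards one. So Lemma D.1 gives $\|A_{ii'}\|_1\le L\,\mathrm e^{-|y_i-y_{i'}|}$.

The $i$th denominator in (1) equals $\tau T^{2(k-i)+1}$. Comparing $k$ with $k-n$ and with $k+n$ gives
$$\prod_{i=k-n+1}^k\bar\sigma_i\ge\tau^nT^{n^2}\ \ (1\le n\le j),\qquad\prod_{i=k+1}^{k+n}\bar\sigma_i\le\tau^nT^{-n^2}\ \ (1\le n\le r-k).\tag{7}$$
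Evolve $\{1,\dots,k\}$ and $\{k+1,\dots,r\}$ separately until time $u$.

- If the last interval of the first group is bounded, of mass $n$, its centre is at most $y_*-nu/2$ by (7).
- If it is the half-line, it ends at $(j+\frac12)u\le y_*$, because $\tau T^{2j+1}=\epsilon\le1$.
- The first interval of the second group, if it has mass $n$, has centre at least $y_*+nu/2$ by (7).

So $y_*$ separates the groups. Apply Proposition C.2(ii) if $k<r$. If $k=r$, apply part (i) and set $D=A$, $\theta=1$. For $K$ large enough, $\theta^t\le\mathrm e$. With $Y=\operatorname{diag}(\mathrm e^{-|y_i-y_*|})$, inequality (5) gives
$$\|YD^nY\|\le C/T\qquad(n\le t).\tag{8}$$

From now on, subscripts $1$ and $2$ on matrices and vectors refer to the two groups. With $\bar\Sigma=\operatorname{diag}(\bar\sigma_i)$, we have $Y_1=\sqrt\tau\,\bar\Sigma_1^{-1/2}$ and $Y_2=\bar\Sigma_2^{1/2}/\sqrt\tau$.

**Step 2: the boundary vectors.** The entries of $\bar\Sigma_1^{1/2}D_1\bar\Sigma_1^{-1/2}$ have trace norm at most $L$, and $D_1/\theta$ is $2a$-stable. Apply Proposition C.1 to $D_1/\theta$, with $P=Q^{-1}=\bar\Sigma_1^{1/2}$, bound $2a+(m^2L)^p$ and horizon $j+1$. It gives
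$$\|\bar\Sigma_1^{1/2}D_1^n\bar\Sigma_1^{-1/2}\|\le Ct^j\qquad(n\le t).$$
By (3), $|\rho\bar\Sigma^{-1/2}|$ and $|\bar\Sigma^{-1/2}e|$ are at most $d^{\ell/2}$. The preceding bound also holds with $\bar\Sigma_1$ replaced by its inverse, by the same argument. Using (8) on the second block, we obtain
$$\|\rho D^nY\|,\ \|YD^ne\|\le C\sqrt\tau\,t^j\ \ (n\le t),\qquad\|\rho_2D_2^te_2\|_1\le C\tau .\tag{9}$$

**Step 3: the truncation error.** We have $A=D+YEY$ with $\|E\|\le mL$. Apply Lemma A.1 to $D$, using (8) and (9). Its smallness condition holds for large $K$, since $t/T=1/K$. Together with the last bound in (9), it gives
$$\|\omega_t-\rho_1D_1^te_1\|_1\le C\tau t^{2j+1}.\tag{10}$$

**Step 4: the estimation error.** Let $O_1$ consist of the first $k$ columns of $O$, and $R_1$ of the first $k$ rows of $R$. We have $\delta\le\tau$ and $\sigma_{k+1}\le\tau$. The data are therefore within $C\tau$ of those of the truncated triple $(\rho_1,D_1,e_1)$:

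- $\|\Omega-O_1R_1\|_2\le\sqrt m\,\tau$.
- In the singular bases, the nonzero entries of $\Omega^{(1)}-O_1D_1R_1$ are $\sqrt{\sigma_i\sigma_{i'}}A_{ii'}$ with $\max(i,i')>k$. By Lemma D.1 they have norm at most $C\tau$.
- $w-O_1e_1=(\Omega-O_1R_1)\iota$, and $w^\top-\rho_1R_1=\iota^\top(\Omega-O_1R_1)$.

Next, $\bar\sigma_k\ge\tau T$. This follows from (7) if $j\ge1$, and from $\tau T=\epsilon$ if $j=0$. For $q<i\le k$ we get $\sigma_i\ge\bar\sigma_i-2\delta\ge\bar\sigma_i/2$. For $i\le q$ we have $\sigma_i\ge\eta d^{-p}\bar\sigma_i$. Hence $\sigma_k\ge\tau T/C$, and $Z=\Sigma_1^{-1/2}$ satisfies $Z\le C\tau^{-1/2}Y_1$.

For large $K$, Lemma A.3 applies to the truncated triple. It represents $\hat\omega_t$ in the form (4), with errors of norm at most $C\tau$. Put $P=\rho_1+E_LZ$ and $Q=e_1+ZE_R$. By (8) and (9), for $n\le t$,
$$\|ZD_1^nZ\|\le\frac C{\tau T},\qquad\|\rho_1D_1^nZ\|,\ \|PD_1^nZ\|,\ \|ZD_1^nQ\|\le Ct^j .$$
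Lemma A.1 with $N=2t+1$ applies for large $K$, and gives $\|\hat\omega_t-PD_1^tQ\|_1\le C\tau t^{2j+1}$. Also
$$PD_1^tQ-\rho_1D_1^te_1=E_L(ZD_1^tQ)+(\rho_1D_1^tZ)E_R$$
has trace norm at most $C\tau t^j$. Combining these bounds with (10),
$$\|\hat\omega_t-\omega_t\|_1\le C\tau t^{2j+1}=C\epsilon/K^{2j+1}\le2\epsilon .\qquad∎$$

## E Sample complexity and lower bounds

*Proof of Corollary 2.4.* We use standard linear inversion; see [14]. Measure each site in an independent Haar-random basis. On $n$ sites, with outcome vectors $v_i$, the operator $\bigotimes_i((d+1)|v_i\rangle\langle v_i|-\mathbb 1)$ has mean $\omega_n$ and squared Hilbert–Schmidt norm $(d^2+d-1)^n$. Average it over $N\ge9(d^2+d-1)^{2\ell+1}/\delta^2$ copies. By Markov's inequality and a union bound, the three estimates are $\delta$-accurate with probability at least $2/3$. ∎

*Proof of Theorem 2.5.* All states below are diagonal, so any measurement on copies of them is a randomized function of classical samples. A learner distinguishes two states at trace distance greater than $2\epsilon$ with probability at least $2/3$. By Pinsker's inequality $2\,\mathrm{TV}^2\le\mathrm{KL}$ and the bound $\mathrm{KL}\le\chi^2$, doing so from $N$ copies of the $n$-site marginal requires
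$$N\chi^2(\omega_n'\|\omega_n)\ge2/9 .\tag{11}$$

**Part (a).** Put $\kappa=20\eta\le1/2$. For $\phi\in[0,1]$, generate a block $(x_1,\dots,x_5)$ as follows.

1. Draw a uniform sign $x_1$.
2. With probability $1/2$, set $x_3=x_5=x_1$. Otherwise, let $x_3$ be uniform among $d-10$ blank symbols, and let $x_5=-x_1$ with probability $\phi$ and $x_5=x_1$ with probability $1-\phi$.
3. Obtain $x_2$ from $x_1$, and $x_4$ from $x_5$, by multiplying by independent signs of mean $\kappa$.

Label each symbol by its position in the block. This uses ten signed letters and $d-10$ blanks. Concatenate independent blocks, with a uniformly random offset. The resulting state is translation invariant. It has a hidden Markov model with nine states: a sign at each of the four internal cuts, and one state between blocks.

The matrix of two-letter probabilities is a direct sum of five blocks, one for each pair of adjacent positions. Writing $x,y$ for signs:

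- The blocks for $(1,2)$ and $(4,5)$ are $\frac1{20}(1+\kappa xy)$.
- The blocks for $(2,3)$ and $(3,4)$ contain the submatrix $\frac1{40}(1+\kappa xy)$.
- The block for $(5,1)$ has rank one and singular value $1/10$.

So $\sigma_9(\Omega_1)\ge\kappa/20=\eta$, and the state lies in $\mathcal S_0(9,1,\eta)$.

Let $\omega$ have $\phi=0$, and let $\omega'$ have $\phi=78\epsilon/t$. Any $t\ge9$ consecutive sites contain at least $\lfloor(t-4)/5\rfloor\ge t/13$ complete blocks. The event that one of them has $x_1\ne x_5$ is impossible under $\omega$. Under $\omega'$ it has probability at least $1-\mathrm e^{-\phi t/26}=1-\mathrm e^{-3\epsilon}>2\epsilon$.

The only three-letter probabilities that depend on $\phi$ are those at positions $(2,3,4)$ with a blank in the middle. They equal
$$\frac{1+\kappa^2(1-2\phi)x_2x_4}{40(d-10)} .$$
It follows that $\omega_2=\omega_2'$, and
$$\|\omega_3-\omega_3'\|_2=\frac{\phi\kappa^2}{10\sqrt{d-10}},\qquad\chi^2(\omega_3'\|\omega_3)\le\phi^2\kappa^4 .$$
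Together with $d-10\ge d/11$ and (11), this proves (a).

**Part (b).** Put $g=2p+1$, $q=m-p$ and $h=8(3q\epsilon)^{1/g}/t$. For $\epsilon_0$ small enough, $gh\le1/t$. Let $\xi(x)=(1-x)|0\rangle\langle0|+x|1\rangle\langle1|$, and define
$$\mu_n=2^{1-g}\sum_{i\text{ even}}\binom gi\xi(ih)^{\otimes n},\qquad\mu_n'=2^{1-g}\sum_{i\text{ odd}}\binom gi\xi(ih)^{\otimes n}.$$
Each is a mixture of $p+1$ product states. Their difference is a multiple of a $g$th finite difference. Up to sign, it equals $2^{1-g}h^g$ times a weighted average, over $[0,gh]$, of the $g$th derivative of $x\mapsto\xi(x)^{\otimes n}$. That derivative has trace norm at most $(2n)^g$, so
$$\|\mu_n-\mu_n'\|_1\le2(nh)^g .$$

For $n=t$, consider the probability $(1-x)^t$ of the all-zero string. On $[0,1/t]$, its $g$th derivative has constant sign and modulus at least $t(t-1)\cdots(t-g+1)/\mathrm e\ge(t/\mathrm e)^g/\mathrm e$. Hence
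$$\tfrac12\|\mu_t-\mu_t'\|_1\ge(th/8)^g=3q\epsilon .$$

If $q=1$, take $\omega=\mu$, $\omega'=\mu'$ and $\eta=1$. If $q\ge2$, let $\xi_0,\dots,\xi_{q-1}$ be equally spaced on the segment from $|0\rangle\langle0|$ to $\mathbb 1/d$, endpoints included. Put
$$\omega_n=\frac1q\Big(\mu_n+\sum_{i=1}^{q-1}\xi_i^{\otimes n}\Big),$$
and define $\omega'$ from $\mu'$ in the same way. Both have dimension at most $m$, and they satisfy the two stated distance bounds.

At $h=0$, both states are the uniform mixture of the $q$ product states generated by the $\xi_i$. The operators $\xi_i^{\otimes(q-1)}$ are linearly independent by the Vandermonde determinant, so that mixture has $\sigma_q(\Omega_{q-1})>0$. Let $\eta$ be half this value. By continuity, both states lie in $\mathcal S_p(m,q-1,\eta)$ once $\epsilon_0$ is small enough.

Finally, for $q\ge2$ we have $\omega_n\ge\mathbb 1/(qd^n)$. Therefore
$$\chi^2(\omega_n'\|\omega_n)\le qd^n\|\omega_n-\omega_n'\|_1^2\le36\,qd^n\epsilon^2(8n/t)^{4p+2},$$
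and (11) gives the bound on the number of copies. ∎
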